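# NECESSARY CONDITIONS OF OPTIMALITY FOR McKEAN–VLASOV EVOLUTION EQUATIONS ON HILBERT SPACES: A PROOF BY CONTRACTION AND SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ahmed's necessary condition of optimality for McKean–Vlasov stochastic evolution equations with a convex set of partially observed relaxed controls. It uses one contraction estimate and one separation of convex sets. No derivative is taken: it suffices that the drift and diffusion be Lipschitz and that the costs be locally Lipschitz with linearly growing constants. The optimality inequality holds for every filtration. The first adjoint process is mean-square continuous when the filtration is continuous, in particular when it is Brownian, and an example shows that this can fail otherwise. For a Brownian filtration and differentiable data, the same estimate shows that the adjoint pair can be taken to be the unique mild solution of a backward equation.

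**Keywords:** McKean–Vlasov equation, Hilbert spaces, relaxed controls, minimum principle, exact penalization.

**2020 Mathematics Subject Classification:** 49K27, 49K45, 60H15, 93E20.

## 1. Introduction

The coefficients of a McKean–Vlasov equation depend on the law of its solution. A change of control therefore moves both a random trajectory and a curve of measures, and the usual derivation of a minimum principle differentiates both. For semilinear equations on Hilbert spaces with relaxed controls, Ahmed [1, Theorem 6.2] obtained the following necessary condition: every optimal control minimizes the integrated Hamiltonian for some adapted pair $(\psi,Q)$. His proof derives a variational equation for the state and its law, differentiates the cost, and represents the derivative on a Hilbert space of semimartingales.

Linearization of the state is also the route of Carmona and Delarue [4] in finite dimensions, of Dumitrescu, Øksendal and Sulem [8] for mean-field SPDEs with jumps, and of Spille and Stannat [14] for reaction-diffusion equations. Nonsmooth data have been treated by approximation, for instance by Mezerdi [13] for diffusions and by Urrea and Treumún [15] for deterministic problems on Wasserstein space. These works have different settings, and our results do not contain theirs.

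We prove Ahmed's theorem without linearizing. Inserted into the equation for another control, the optimal trajectory leaves a residual that is affine in that control. The contraction estimate that solves the state equation bounds the possible saving in running cost by the norm of this residual. A separating hyperplane then gives $(\psi,Q)$. The proof needs no small perturbation of the control, no variational equation, no derivative with respect to a measure, no Itô formula and no backward equation. Its assumptions on the coefficients are weaker than those of [1], and it uses no result of that paper.

Two statements in [1] need correction.

- Theorem 6.2 there includes mean-square continuity of $\psi$ but states no condition on the filtration. In that generality the continuity is false (Example 5.6). We prove the inequality for every filtration, and the continuity for every continuous filtration. This includes the Brownian setting of Hu and Peng [10], on which [1] relies.
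- Theorem 6.3 there proposes a backward equation for $(\psi,Q)$ that may have no adapted solution (Example 5.7). We prove a corrected version, for a Brownian filtration and under the differentiability needed to write the equation.

The ingredients are classical. The exponential weight goes back to Bielecki [3]. Replacing a constraint by a multiple of its residual is exact penalization; see Clarke [5] and, for deterministic control, Dolgopolik and Fominyh [7]. Separation for problems convex in the control underlies the extremal principle of Ioffe and Tikhomirov [11]. The description of the adjoint pair by Hilbert space duality appears in [1], in Backhoff and Silva [2], and in the transposition method of Lü and Zhang [12]. Working with random variables in place of their laws is Lions' device; see [4]. Our contribution is to combine these ideas so that the theorem follows from the estimate that gives well-posedness.

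Sections 2 and 3 describe the problem and the spaces. Section 4 contains the assumptions and the contraction estimate. Section 5 proves the necessary condition (Theorem 5.1) and then treats the adjoint equation (Theorem 5.5).

## 2. System model

Let $X,H$ be real separable Hilbert spaces and $I=[0,T]$. On a complete filtered probability space $(\Omega,\mathcal F,\mathcal F_t,P)$, let $W$ be an $\mathcal F_t$-Wiener process on $H$, possibly cylindrical, with covariance $\mathcal R$. Let $U$ be a compact Polish space and $\mathcal G_t\subset\mathcal F_t$ a subfiltration.

A *relaxed control* is a $\mathcal G_t$-progressive process $u$ whose values are probability measures on $U$. The admissible set $\mathcal U_{ad}$ is any convex set of relaxed controls, for example the set of all of them. Convexity is also used in [1]. A function of $\xi\in U$ is extended to measures by
$$k(\dots,u_t)=\int_U k(\dots,\xi)\,u_t(d\xi).$$
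As in [1], this convention applies to the drift, the diffusion and the running cost. All three are therefore affine in the control.

Writing $\mathcal P(\eta)$ for the law of $\eta$, we consider the equation
$$dx=Ax\,dt+f(t,x,\mu,u_t)\,dt+\sigma(t,x,\mu,u_t)\,dW,\qquad x(0)=x_0,\quad \mu(t)=\mathcal P(x(t)),\tag{1}$$
in the mild sense. The problem is to minimize over $\mathcal U_{ad}$ the cost
$$J(u)=\mathbf E\Big\{\int_0^T\ell(t,x(t),\mu(t),u_t)\,dt+\Phi(x(T),\mu(T))\Big\}.\tag{2}$$

## 3. Mathematical framework

Write $\|\eta\|_2=(\mathbf E|\eta|^2)^{1/2}$. The variable $\mu$ ranges over probability measures on $X$ with finite second moment, equipped with the quadratic Wasserstein distance $d_2$. Put $|\mu|=(\int(1+|x|)^2\mu(dx))^{1/2}$. We shall use the inequalities
$$d_2(\mathcal P(\eta),\mathcal P(\zeta))\le\|\eta-\zeta\|_2,\qquad |\mathcal P(\eta)|\le1+\|\eta\|_2.\tag{3}$$

Let $\mathcal L_{\mathcal R}$ be the Hilbert space of diffusion operators from $H$ to $X$, with scalar product $\operatorname{Tr}(Q_1\mathcal RQ_2^*)$, and put $Z=X\times\mathcal L_{\mathcal R}$. The symbol $L_2^{\mathcal F}(I,\cdot)$ denotes the progressive processes that are square integrable for $dt\otimes P$. We set $\mathcal Z=L_2^{\mathcal F}(I,Z)$. The space $\Lambda_2$ consists of the adapted, mean-square continuous $X$-valued processes. Such processes have progressive modifications, which we always use. For this fact and the Itô isometry, see [6, Chapters 3 and 4].

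We call the filtration *continuous* if $t\mapsto\mathbf E[\eta|\mathcal F_t]$ is mean-square continuous for every $\eta\in L_2(\Omega,X)$. We call it *Brownian* if it is generated by $\mathcal F_0$ and $W$. In the Brownian case, the martingale representation theorem gives, for every $\mathcal F_T$-measurable $\eta\in L_2(\Omega,X)$, a process $q\in L_2^{\mathcal F}(I,\mathcal L_{\mathcal R})$ such that
$$\mathbf E[\eta|\mathcal F_t]=\mathbf E[\eta|\mathcal F_0]+\int_0^tq\,dW,\qquad t\in I.\tag{4}$$
See [9, Chapter 2]; a nontrivial $\mathcal F_0$ is included by multiplying by its indicators and taking the closed linear span. In particular, Brownian filtrations are continuous.

## 4. Basic assumptions and existence of solutions

Put $b=(f,\sigma)$, a map with values in $Z$. We assume that $b,\ell,\Phi$ are Borel measurable and that the following hold for some $L>0$ and all values of the arguments.

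**(H1)** $A$ generates a $C_0$-semigroup $S$, with $\|S(t)\|\le M$ on $I$, and $x_0\in L_2(\Omega,X)$ is $\mathcal F_0$-measurable.

**(H2)** $|b(t,0,\delta_0,\xi)|\le L$, and
$$|b(t,x,\mu,\xi)-b(t,y,\nu,\xi)|\le L\big(|x-y|+d_2(\mu,\nu)\big).$$

**(H3)** $|\ell(t,0,\delta_0,\xi)|\le\alpha(t)$ for some $\alpha\in L_1(I)$, and both $k=\ell(t,\cdot,\cdot,\xi)$ and $k=\Phi$ satisfy
$$|k(x,\mu)-k(y,\nu)|\le L\big(|x|+|y|+|\mu|+|\nu|\big)\big(|x-y|+d_2(\mu,\nu)\big).$$

**Remark 4.1.** The hypotheses of [1, Theorem 6.2] imply (H1)–(H3). That paper uses the distance $\rho$ dual to the norm
$$\|\varphi\|_{C_\rho}=\sup_x\frac{|\varphi(x)|}{(1+|x|)^2}+\operatorname{Lip}(\varphi),$$
so $\rho\le d_2$. Its semigroup, growth and Lipschitz assumptions (A1)–(A3) thus give (H1) and (H2), and its growth condition (C1) gives $\alpha$. Its assumption (A5) bounds the derivatives of $\ell$ and $\Phi$ in $x$ and $\mu$, in the norms of $X$ and $C_\rho$, by a multiple of $1+|x|+|\mu|$. Since $|\mu|\ge1$, the mean value theorem on the segments from $x$ to $y$ and from $\mu$ to $\nu$ gives (H3). The differentiability assumption (A4) on $f$ and $\sigma$ is not needed.

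We solve (1) in a Hilbert space whose norm also controls the terminal value. Put
$$\kappa=M^2(T+1),\qquad\beta=16\kappa L^2,\qquad m(dt)=\beta e^{-\beta t}dt+e^{-\beta T}\delta_T(dt).$$
Then $m$ is a probability measure on $I$ with $m([s,T])=e^{-\beta s}$. Let $\mathcal X$ be the Hilbert space of progressive $X$-valued processes with norm
$$\|x\|^2=\int_I\mathbf E|x(t)|^2\,m(dt)<\infty.$$
For $w=(w_1,w_2)\in\mathcal Z$, $x\in\mathcal X$ and $u\in\mathcal U_{ad}$, define
$$(Kw)(t)=\int_0^tS(t-s)w_1(s)\,ds+\int_0^tS(t-s)w_2(s)\,dW(s),$$
$$B(x,u)(t)=b(t,x(t),\mathcal P(x(t)),u_t),\qquad \Gamma_ux=S(\cdot)x_0+KB(x,u).$$
A mild solution of (1) is a process $x\in\Lambda_2$ with $x=\Gamma_ux$. Let $j(x,u)$ denote the right side of (2) for an arbitrary $x\in\mathcal X$, with $\mu(t)=\mathcal P(x(t))$.

**Lemma 4.2.** *Assume* (H1)–(H3). *The operator $K:\mathcal Z\to\mathcal X$ is bounded, and each $\Gamma_u$ is a contraction of $\mathcal X$ with constant $1/2$. Equation* (1) *has a unique mild solution $x^u$, and $r_0=\sup_u\|x^u\|$ is finite. Moreover, there is $C>0$ such that*
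$$J(u)\le j(y,u)+C\|\Gamma_uy-y\|\qquad\text{whenever }u\in\mathcal U_{ad},\ \|y\|\le r_0+1.\tag{5}$$

**Proof.** The Cauchy–Schwarz inequality and the Itô isometry give
$$\mathbf E|Kw(t)|^2\le\kappa\int_0^t\mathbf E|w(s)|^2ds.$$
With dominated convergence, they also give $Kw\in\Lambda_2$. Integrating against $m$, we obtain
$$\|Kw\|^2\le\kappa\int_0^Te^{-\beta s}\,\mathbf E|w(s)|^2\,ds.$$
By (H2) and (3), $B(\cdot,u)$ maps $\mathcal X$ into $\mathcal Z$, and
$$\|B(x,u)(s)-B(y,u)(s)\|_2\le2L\|x(s)-y(s)\|_2.$$
Hence
$$\|\Gamma_ux-\Gamma_uy\|^2\le\frac{4\kappa L^2}{\beta}\|x-y\|^2=\frac14\|x-y\|^2.$$
Since $\Gamma_u$ takes values in $\Lambda_2$, its unique fixed point $x^u$ is the unique mild solution.

For any $y\in\mathcal X$ we have $\|x^u-y\|\le\frac12\|x^u-y\|+\|\Gamma_uy-y\|$, that is,
$$\|x^u-y\|\le2\|\Gamma_uy-y\|.\tag{6}$$
Taking $y=0$ gives $r_0\le2(M\|x_0\|_2+L\sqrt{\kappa T})$.

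Finally, $dt+\delta_T$ is bounded by a multiple of $m$. So (H3), (3) and Cauchy–Schwarz show that $j$ is finite and that
$$|j(x,u)-j(y,u)|\le C_0(1+\|x\|+\|y\|)\|x-y\|,\tag{7}$$
with $C_0$ independent of $u$. Take $x=x^u$ and apply (6) to obtain (5). ∎

## 5. Necessary conditions of optimality

Let $u^o$ be an optimal control, with state $x^o$ and laws $\mu^o(t)$. The main theorem is the following.

**Theorem 5.1.** *Assume* (H1)–(H3), *and let $u^o$ minimize $J$ on the convex set $\mathcal U_{ad}$. Then there is a pair $(\psi,Q)\in L_2^{\mathcal F}(I,X)\times L_2^{\mathcal F}(I,\mathcal L_{\mathcal R})$ such that, for all $u\in\mathcal U_{ad}$,*
$$\begin{aligned}\mathbf E\int_0^T\Big\{&\ell(t,x^o(t),\mu^o(t),u_t-u^o_t)+\big(\psi(t),f(t,x^o(t),\mu^o(t),u_t-u^o_t)\big)\\&+\operatorname{Tr}\big[Q(t)\mathcal R\sigma^*(t,x^o(t),\mu^o(t),u_t-u^o_t)\big]\Big\}\,dt\ge0.\end{aligned}\tag{8}$$
*If the filtration is continuous, in particular if it is Brownian, then $\psi$ can be taken in $\Lambda_2$.*

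**Proof.** Put
$$c(u)=j(x^o,u)-j(x^o,u^o),\qquad w(u)=B(x^o,u)-B(x^o,u^o).$$
Both are affine in $u$ and vanish at $u^o$, and $\Gamma_ux^o-x^o=Kw(u)$. Since $J(u)\ge J(u^o)=j(x^o,u^o)$, inequality (5) with $y=x^o$ gives
$$c(u)+C\|Kw(u)\|\ge0,\qquad u\in\mathcal U_{ad}.$$
Thus the convex set $\{(c(u),Kw(u)):u\in\mathcal U_{ad}\}\subset\mathbb R\times\mathcal X$ does not meet the open convex cone
$$\mathcal O=\{(r,v):r+C\|v\|<0\}.$$
By the Hahn–Banach separation theorem, there are $\lambda,\gamma\in\mathbb R$ and $g\in\mathcal X$ with
$$\lambda r+\langle g,v\rangle<\gamma\le\lambda c(u)+\langle g,Kw(u)\rangle,\qquad (r,v)\in\mathcal O,\ u\in\mathcal U_{ad}.$$
Taking $u=u^o$ gives $\gamma\le0$. Taking $v=0$ and $r<0$ then gives $\lambda>0$, and letting $r\uparrow0$ gives $\gamma=0$. Normalize $\lambda=1$ and define $(\psi,Q)=K^*g\in\mathcal Z$. Then $c(u)+\langle K^*g,w(u)\rangle\ge0$, which is (8).

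It remains to prove the continuity. The formula
$$\langle g,v\rangle=\mathbf E\int_0^T(a(t),v(t))\,dt+\mathbf E(h,v(T)),\qquad v\in\mathcal X,\tag{9}$$
holds with $a(t)=\beta e^{-\beta t}g(t)$ and $h=e^{-\beta T}g(T)$. Put
$$Y(t)=S^*(T-t)h+\int_t^TS^*(s-t)a(s)\,ds.\tag{10}$$
By Fubini's theorem,
$$\mathbf E\int_0^T(\psi,\phi)\,dt=\langle g,K(\phi,0)\rangle=\mathbf E\int_0^T(Y,\phi)\,dt,\qquad\phi\in L_2^{\mathcal F}(I,X).\tag{11}$$
The adjoint of a $C_0$-semigroup on a Hilbert space is strongly continuous, so $Y$ is mean-square continuous. If the filtration is continuous, then as $t\to s$,
$$\big\|\mathbf E[Y(t)|\mathcal F_t]-\mathbf E[Y(s)|\mathcal F_s]\big\|_2\le\|Y(t)-Y(s)\|_2+\big\|\mathbf E[Y(s)|\mathcal F_t]-\mathbf E[Y(s)|\mathcal F_s]\big\|_2\to0.$$
Hence $t\mapsto\mathbf E[Y(t)|\mathcal F_t]$ belongs to $\Lambda_2$, and by (11) it is a version of $\psi$. ∎

**Remark 5.2.** For a Brownian filtration, $\psi$ also has a version with continuous paths. Indeed, $Y$ has continuous paths and $\sup_t|Y(t)|\in L_2(\Omega)$, so its piecewise linear interpolants $Y_n$ converge to it in $L_2(\Omega,C(I,X))$. The processes $\mathbf E[Y_n(t)|\mathcal F_t]$ are continuous by (4), and they converge in the same space by Doob's inequality.

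The proof of the necessary condition is complete. The rest of the section concerns the further question of computing an adjoint pair. We first describe $K^*$.

**Lemma 5.3.** *Assume* (H1) *and let the filtration be Brownian. For any $g\in\mathcal X$, define $Y$ by* (9)–(10). *Then $K^*g$ is the unique pair $(\psi,Q)\in\Lambda_2\times L_2^{\mathcal F}(I,\mathcal L_{\mathcal R})$ satisfying*
$$\psi(t)+\int_t^TS^*(s-t)Q(s)\,dW(s)=Y(t),\qquad t\in I.\tag{12}$$

**Proof.** Let $(\psi,Q)=K^*g$. The last part of the preceding proof applies to any $g$, so $\psi\in\Lambda_2$ and $\psi(t)=\mathbf E[Y(t)|\mathcal F_t]$.

Fix $t$ and an $\mathcal F_T$-measurable $\eta\in L_2(\Omega,X)$. Write $\eta_r=\mathbf E[\eta|\mathcal F_r]$, take $q$ from (4), and put $w(s)=(0,1_{\{s>t\}}S(s-t)q(s))$. By the semigroup law, $(Kw)(r)=S(r-t)(\eta_r-\eta_t)$ for $r\ge t$, while $(Kw)(r)=0$ for $r<t$. Therefore
$$\mathbf E\Big(\int_t^TS^*(s-t)Q(s)\,dW(s),\eta\Big)=\langle K^*g,w\rangle=\langle g,Kw\rangle=\mathbf E(Y(t),\eta-\eta_t)=\mathbf E(Y(t)-\psi(t),\eta).$$
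The first equality is the Itô isometry, and the third uses that $a$ is adapted. Since $\eta$ is arbitrary, (12) follows.

For uniqueness, suppose (12) holds with $Y=0$. Conditioning on $\mathcal F_t$ gives $\psi=0$. The isometry then shows that, for almost every $(s,\omega)$, we have $S^*(s-t)Q(s)=0$ for all rational $t\in[0,s)$. Letting $t\uparrow s$ gives $Q=0$. ∎

An adjoint equation involves derivatives of the data. We require them only along the optimal laws.

**(H4)** For $k=b,\ell,\Phi$ there are bounded linear maps $k_x(t,x,\xi)$ and $k_\mu(t,x,\xi;y)$ on $X$, strongly Borel measurable in their arguments, such that
$$\frac{d}{d\varepsilon}\Big|_{0+}k\big(t,x+\varepsilon v,\mathcal P(x^o(t)+\varepsilon\zeta),\xi\big)=k_x(t,x,\xi)v+\mathbf E\big[k_\mu(t,x,\xi;x^o(t))\zeta\big]$$
for all $v\in X$ and $\zeta\in L_2(\Omega,X)$. Their norms are uniformly bounded for $k=b$, and bounded by a multiple of $1+|x|+|y|$ for $k=\ell,\Phi$. For $\Phi$, take $t=T$ and omit $\xi$.

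**Remark 5.4.** Assumption (H4) holds in the setting of [1, Theorem 6.3], where we read continuous differentiability as norm continuity of the derivatives, with measures normed by $\rho$. There the measure derivative of $k$ is integration against a Lipschitz kernel $k'$, and the adjoint equation presupposes that $k'$ is differentiable. Since $\rho(\mathcal P(x^o(t)+\varepsilon\zeta),\mu^o(t))\le\varepsilon\|\zeta\|_2$, the increment of $k$ in (H4) equals
$$\varepsilon k_xv+\mathbf E\big[k'(x^o(t)+\varepsilon\zeta)-k'(x^o(t))\big]+o(\varepsilon).$$
Dominated convergence gives (H4) with $k_\mu=Dk'$. The bounds come from (A4) and (A5) of [1].

Identify the derivatives of $\ell$ and $\Phi$ with vectors of $X$. The Hamiltonian $\mathcal H=\ell+(p,b)_Z$ has derivatives $\mathcal H_x=\ell_x+b_x^*p$ and $\mathcal H_\mu=\ell_\mu+b_\mu^*p$. A tilde denotes evaluation on an independent copy of $\Omega$, and $\tilde{\mathbf E}$ is expectation over that copy. For $p=(\psi,Q)\in\mathcal Z$, put
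$$\begin{aligned}a_p(t)&=\mathcal H_x(t,x^o(t),p(t),u^o_t)+\tilde{\mathbf E}\,\mathcal H_\mu(t,\tilde x^o(t),\tilde p(t),\tilde u^o_t;x^o(t)),\\ h^o&=\Phi_x(x^o(T))+\tilde{\mathbf E}\,\Phi_\mu(\tilde x^o(T);x^o(T)).\end{aligned}$$
The adjoint equation is
$$-d\psi=(A^*\psi+a_p)\,dt-Q\,dW,\qquad\psi(T)=h^o.\tag{13}$$
A mild solution is a pair satisfying (12), with $(a,h)=(a_p,h^o)$ in (10).

**Theorem 5.5.** *In addition to the hypotheses of Theorem* 5.1, *assume* (H4) *and let the filtration be Brownian. Then* (13) *has a unique mild solution $(\psi,Q)\in\Lambda_2\times L_2^{\mathcal F}(I,\mathcal L_{\mathcal R})$, and this pair satisfies* (8).

**Proof.** Fix $z\in\mathcal X$. By (H4) and dominated convergence, with bounds supplied by (H2) and (H3),
$$\begin{aligned}B(x^o+\varepsilon z,u^o)&=B(x^o,u^o)+\varepsilon Dz+o(\varepsilon)\quad\text{in }\mathcal Z,\\ j(x^o+\varepsilon z,u^o)&=J(u^o)+\varepsilon\langle g_0,z\rangle+o(\varepsilon)\end{aligned}\tag{14}$$
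as $\varepsilon\downarrow0$. Here $D:\mathcal X\to\mathcal Z$ is the bounded operator
$$(Dz)(t)=b_x(t,x^o(t),u^o_t)z(t)+\tilde{\mathbf E}\big[b_\mu(t,x^o(t),u^o_t;\tilde x^o(t))\tilde z(t)\big],$$
and $g_0\in\mathcal X$ represents the bounded functional obtained in the same way from $\ell$ and $\Phi$. Interchanging the two copies of $\Omega$ by Fubini's theorem gives
$$\langle g_0+D^*p,z\rangle=\mathbf E\int_0^T(a_p,z)\,dt+\mathbf E(h^o,z(T)).$$
By Lemma 5.3, equation (13) is therefore equivalent to
$$p=K^*(g_0+D^*p).\tag{15}$$

The operator $KD$ is the directional derivative of the contraction $\Gamma_{u^o}$ at $x^o$, so $\|KD\|\le1/2$. Hence $g=g_0+(KD)^*g$ has exactly one solution. The maps $g\mapsto K^*g$ and $p\mapsto g_0+D^*p$ are mutually inverse between the solutions of this equation and those of (15). Thus $p=K^*g$ is the unique solution of (15).

Now fix $u\in\mathcal U_{ad}$ and let $z$ solve $z=KDz+Kw(u)$. Put
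$$y^\varepsilon=x^o+\varepsilon z,\qquad u^\varepsilon=u^o+\varepsilon(u-u^o).$$
Both $\Gamma$ and $j$ are affine in the control and continuous in the state, so (14) gives
$$\begin{aligned}\Gamma_{u^\varepsilon}y^\varepsilon-y^\varepsilon&=\varepsilon\big(KDz+Kw(u)-z\big)+o(\varepsilon)=o(\varepsilon),\\ j(y^\varepsilon,u^\varepsilon)&=J(u^o)+\varepsilon\big(c(u)+\langle g_0,z\rangle\big)+o(\varepsilon).\end{aligned}$$
Since $J(u^\varepsilon)\ge J(u^o)$, inequality (5) yields $c(u)+\langle g_0,z\rangle\ge0$. This is (8), because
$$\langle g_0,z\rangle=\langle g,z-KDz\rangle=\langle g,Kw(u)\rangle=\langle p,w(u)\rangle.\qquad∎$$

We close with three examples that explain the differences from [1]. In each, $X=H=\mathbb R$, $\mathcal R=1$, $A=0$, $x_0=0$, and all relaxed controls are admissible. The data satisfy (A1)–(A5), (C1) and (C2) of [1].

**Example 5.6** (continuity of $\psi$ needs a condition on the filtration). Take $T=2$, $U=[-1,1]$ and
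$$f=1_{(1,2]}(t)\,\xi,\qquad\sigma=0,\qquad\ell=\xi^2/2,\qquad\Phi=-x^2/2.$$
Let $\mathcal G_t=\mathcal F_t$ be generated by $W$ and, from time $1$ on, by an independent symmetric sign $\theta$. Jensen's inequality gives $J\ge0$. The control equal to $\delta_0$ on $[0,1]$ and to $\delta_{\theta/2}$ on $(1,2]$ has cost zero, so it is optimal.

In (8), use the control equal to $\delta_0$ on $[0,1]$ and to $\delta_{\theta/2+\varepsilon\theta v(t)}$ on $(1,2]$, with $v$ bounded and deterministic. Letting $\varepsilon\to0$ from both sides gives $\mathbf E[\theta\psi(t)]=-1/2$ for almost every $t>1$. For $t<1$, adaptedness gives $\mathbf E[\theta\psi(t)]=0$. Hence no $\psi\in\Lambda_2$ satisfies (8).

**Example 5.7** ($Q$ must be an unknown of the backward equation). Let $U$ be a point, $f=\ell=0$, $\sigma=1$ and $\Phi=x^2/2$. Equations (63)–(64) of [1] prescribe $Q$ as a linear function of $\psi$ built from the derivatives of $\sigma$. Here they reduce to $d\psi=0$, $\psi(T)=W(T)$, which has no adapted solution. Equation (13) has the solution $\psi=W$, $Q=1$.

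**Example 5.8** (Theorem 5.1 covers problems that cannot be linearized). Take $U=[-1,1]$, $f=\xi$, $\sigma=\ell=0$ and $\Phi(x,\mu)=\int|y|\,\mu(dy)$. The control $u^o=\delta_0$ is optimal, and
$$J\big(u^o+\varepsilon(\delta_{\pm1}-u^o)\big)=\varepsilon T.$$
Opposite perturbations of the drift thus give the same nonzero derivative. So the derivative of the cost is not a linear functional of the perturbation, as the proof in [1] requires. Theorem 5.1 applies without change.
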